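# Distributionally Robust Linear Quadratic Gaussian Regulator with Switching Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** For independent zero-mean noise in Wasserstein balls around Gaussian references, linear output feedback is known to be optimal both when the noise law is constant and when it may differ at each of the $T$ stages. We quantify how this fails in between, through the largest ratio of the optimal linear cost to the optimal cost over plants of arbitrary dimension. If the noise uses at most $N$ distinct laws in an unknown order, the ratio exceeds one for every $1<N<T$ and equals $\min\{N,T/N\}$ up to absolute constants. It therefore peaks at order $\sqrt T$. If the law changes at most $k\ge1$ times, at unknown stages, the ratio is at most $2-\frac1{k+1}$, and it is at least $2-\frac{25}{24(k+1)}$ for long horizons. A single change can thus make every linear policy 47% worse than optimal, and $2$ is the best bound valid for all $k$. The lower bounds hold for stable time-invariant plants whose dimension grows with the horizon.

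## I. Introduction

Consider the discrete-time system
$$
x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad y_t=C_tx_t+w_t,\qquad t=0,\dots,T-1,
$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$. A policy $\pi\in\Pi$ sets $u_t=\pi_t(y_0,\dots,y_t)$ with Borel maps $\pi_t$. It belongs to $\Pi_{\rm lin}$ if these maps are linear. Under a joint law $\mathbb P$ of $x_0$ and the noises, its cost is
$$
\mathcal J(\pi,\mathbb P)=\mathbb E\Big[x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}x_t^\top Q_tx_t+u_t^\top R_tu_t\Big],\qquad Q_t\succeq0,\ R_t\succ0 .
$$
An engineer commits to a policy, and an adversary replies with a law from an ambiguity set $\mathcal W$. We compare
$$
V(\mathcal W)=\inf_{\pi\in\Pi}\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P)
\quad\text{and}\quad
V_{\rm lin}(\mathcal W)=\inf_{\pi\in\Pi_{\rm lin}}\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P).
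$$
We keep every assumption of Schöbi et al. [1] except stationarity.

> **Assumption 1.** The variables $x_0,v_0,\dots,v_{T-1},w_0,\dots,w_{T-1}$ are independent and centered. For $z\in\{x,v,w\}$, the law of each variable of type $z$ is within 2-Wasserstein distance $r_z>0$ of $\mathcal N(0,\widehat\Sigma_z)$, where $\widehat\Sigma_z\succ0$.

Call $(\mathbb P_{v_t},\mathbb P_{w_t})$ the *stage law* at time $t$. Among the laws satisfying Assumption 1, we consider two ambiguity sets.

- $\mathcal W^{\rm reg}_N$ (*regimes*): the stage law takes at most $N$ distinct values, in any order.
- $\mathcal W^{\rm chg}_k$ (*change points*): the stage law differs from the previous one at no more than $k$ stages.

The engineer knows neither the laws nor the switching times. The stationary model of [1] is $\mathcal W^{\rm reg}_1=\mathcal W^{\rm chg}_0$, and the nonstationary model of Taşkesen et al. [2] is $\mathcal W^{\rm reg}_T=\mathcal W^{\rm chg}_{T-1}$. In both, $V_{\rm lin}=V$.

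We define the *price of linearity*, $\rho^{\rm reg}(N,T)$ or $\rho^{\rm chg}(k,T)$, as the supremum of $V_{\rm lin}/V$ over all instances with horizon $T$ and $V>0$. The dimensions, matrices, references and radii are arbitrary.

> **Contributions.** We show that the optimality theorems of [1] and [2] extend to no other number of regimes. We determine $\rho^{\rm reg}(N,T)$ up to an absolute constant for all $N$ and $T$, and find its leading constant in two ranges. For long horizons, we determine $\rho^{\rm chg}(k,T)$ to within $\frac1{24(k+1)}$.

### A. Why should switching matter?

Take $T=3$ and two sensors $a,b$ with outputs in $\mathbb R^D$. Sensor $a$ is read at times $0,1$ and sensor $b$ at times $1,2$. Each reading is a fresh $\mathcal N(0,I_D)$ signal plus noise, and the loss is the total squared error in the four signals. The noise has total power at most $2D$ per stage, and its law may change once. Under Gaussian noise of variance $s$, the least error per coordinate is
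$$
f(s)=\frac{s}{1+s}.
$$

The adversary can jam $a$ first and $b$ afterwards, switching either before or after time $1$. The loss of a linear estimator is affine in the covariances. Its worst case is therefore at least its loss under the *average* of these two schedules, which is at least $D\,(2f(2)+2f(1))=\frac73D$.

This average changes twice, so the adversary cannot play it. A nonlinear estimator can infer the noise level from the norm of each reading. By Lemma 3 below, this guarantees a loss of at most
$$
D\Big(f(2)+\max_{0\le s\le2}\{2f(s)+f(2-s)\}\Big)+16=\Big(\tfrac{35}{12}-\tfrac{\sqrt2}{2}\Big)D+16<2.21D+16 .
$$
This is smaller than $\frac73D$ once $D\ge130$.

### B. Related work

Saddle points for linear regulators with uncertain noise statistics go back to [3], [4]. For Wasserstein balls, linear optimality is proved in [2] for nonstationary noise and in [1] for stationary noise. Extensions cover other divergences [5] and one ball around the whole noise trajectory [6]. The proofs in [1], [2], [5], [6] use convexity of the set of admissible moments, which a limit on switching destroys.

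The closest negative result is due to Fiechtner and Blanchet [7, Counterexample 23]. They answer a question of [1] by showing that affine policies can be suboptimal when a stationary law has an unknown mean. All our laws are centered, so the mechanism here is different. The same authors study regret under gradual drift [8]. Adversaries with a limited number of deviations appear in robust Markov decision processes [9]. We know of no earlier bounds on the price of linearity for the two models above.

Several tools come from statistics. Donoho, Liu and MacGibbon [10] showed that linear rules cannot distinguish a parameter set from its quadratically convex hull, and Lemma 1 is the analogue for covariances. Our nonlinear policies use $\ell_1$ decoding [11] on a Kashin subspace [12], blockwise James–Stein shrinkage [13], and weighting by estimated inverse variances [14]. We analyze the last by conditioning on magnitudes, as in [15]. The new parts are the instances on which these policies beat all linear ones, and the corresponding upper bounds.

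## II. Finitely Many Regimes

### A. The price of linear policies

> **Theorem 1 (Regimes).** Under Assumption 1, there is an absolute constant $c>0$ such that, for all $1\le N\le T$:
>
> (a) $\ c\min\{N,T/N\}\le\rho^{\rm reg}(N,T)\le\min\{N,\lceil T/N\rceil\}$;
>
> (b) $\ \rho^{\rm reg}(N,T)\ge N\big(1-3N\sqrt{\ln T/T}\big)$ and $\rho^{\rm reg}(N,T)\ge\frac TN\big(1+T^{2/3}/N\big)^{-2}$;
>
> (c) $\ \rho^{\rm reg}(N,T)=1$ if and only if $N\in\{1,T\}$.
>
> The lower bounds persist if the supremum is restricted to time-invariant $A,B,C,Q,R$ with $A$ nilpotent.

**Leading constants.** By (b), the upper bound is asymptotically exact when $N^2\ln T=o(T)$. It is also asymptotically exact when $T^{2/3}=o(N)$, provided that $N$ divides $T$ or $N=o(T)$.

**The existing controllers.** The proof shows that the controller of [1] is within a factor $N$ of optimal, and that of [2] within $\lceil T/N\rceil$. By (a), no linear design improves the better of these guarantees by more than a constant, even if it is tailored to $\mathcal W^{\rm reg}_N$.

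**Scope.** Our examples have dimensions that grow with $T$, and $r_w$ is large compared with the reference noise. We claim no lower bound for a fixed plant or for small radii.

### B. Technical tools

We recall three facts used in [1], [2].

1. The covariances allowed by Assumption 1 for type $z$ form a convex compact set $\mathcal G_z$, the Gelbrich ball. The law $\mathcal N(0,\Sigma)$ is allowed for every $\Sigma\in\mathcal G_z$ [16].
2. Purified outputs [17] parametrize $\Pi_{\rm lin}$ by a gain $K$ in a vector space. The cost $\mathcal J_{\rm lin}(K,\boldsymbol\Sigma)$ depends only on the *profile* $\boldsymbol\Sigma=(\Sigma_x,\Sigma_0,\dots,\Sigma_{T-1})$, where $\Sigma_t=(\Sigma_{v_t},\Sigma_{w_t})$. It is convex quadratic in $K$, and linear and monotone in $\boldsymbol\Sigma$.
3. By LQG theory, $\mathcal F(\boldsymbol\Sigma)=\inf_K\mathcal J_{\rm lin}(K,\boldsymbol\Sigma)$ is the optimal cost over all of $\Pi$ under the Gaussian law with profile $\boldsymbol\Sigma$.

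With profiles ordered blockwise, it follows that for $\lambda>0$,
$$
\boldsymbol\Sigma\preceq\lambda\boldsymbol\Sigma'\quad\Longrightarrow\quad
\mathcal J_{\rm lin}(\cdot,\boldsymbol\Sigma)\le\lambda\mathcal J_{\rm lin}(\cdot,\boldsymbol\Sigma')
\ \text{ and }\ \mathcal F(\boldsymbol\Sigma)\le\lambda\mathcal F(\boldsymbol\Sigma'). \tag{1}
$$

**Lemma 1.** *Let $\mathcal W$ be either ambiguity set and let $\mathcal G$ be its set of profiles. Then*
$$
V_{\rm lin}(\mathcal W)=\sup_{\operatorname{conv}\mathcal G}\mathcal F,\qquad V(\mathcal W)\ge\sup_{\mathcal G}\mathcal F .
$$

*Proof.* The set $\mathcal G$ consists of the profiles with blocks in the Gelbrich balls and at most $N$ distinct stage values, respectively at most $k$ changes. It is a finite union of compact sets. By linearity, the supremum of $\mathcal J_{\rm lin}(K,\cdot)$ is the same over $\mathcal G$ and over $\operatorname{conv}\mathcal G$. Sion's theorem [18] then gives the equality. For the inequality, restrict the adversary to Gaussian laws and reveal its choice to the engineer. ∎

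Our lower bounds start from *estimation problems*
$$
\theta\sim\mathcal N(0,I_d),\qquad y_t=H_t\theta+w_t,\qquad
\text{loss}=\sum_{t=0}^{T-1}\mathbb E\|\varphi_t(y_0,\dots,y_t)-\Gamma_t\theta\|^2 .
$$
Given a budget $b>0$, a noise is *admissible* if the $w_t$ are centered, independent of each other and of $\theta$, satisfy $\mathbb E\|w_t\|^2\le b$, and obey the limit on regimes or changes.

**Lemma 2.** *Let $\alpha,\beta>0$, and suppose that:*

*(i) for some convex combination $(\bar\Sigma_t)$ of covariance sequences of admissible noises, every estimator has loss at least $\alpha$ under independent $w_t\sim\mathcal N(0,\bar\Sigma_t)$;*

*(ii) some continuous estimator has loss at most $\beta$ under every admissible noise.*

*Then the corresponding price of linearity is at least $\alpha/\beta$, even over time-invariant instances with nilpotent $A$.*

The next lemma is a form of the classical James–Stein oracle inequality; see [13].

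**Lemma 3.** *Let $D\ge3$ and $\chi(y)=\min\{1,(D-2)/\|y\|^2\}\,y$. If $\theta\sim\mathcal N(0,I_D)$ is independent of a square-integrable $w$, then*
$$
\mathbb E\|\chi(\theta+w)-\theta\|^2\le Df\big(\mathbb E\|w\|^2/D\big)+4 .
$$

Both lemmas are proved in the Appendix. We also use two elementary facts.

- **(F1)** If $[\cdot]_\Lambda$ is the projection onto the ball of radius $\Lambda$, then $\|[a]_\Lambda-z\|\le\|a-z\|+(\|z\|-\Lambda)_+$.
- **(F2)** Let $g$ be bounded and continuous. If $X_j$ is bounded in $L^2$ and $X_j-X_j'\to0$ in $L^2$, then $g(X_j)-g(X_j')\to0$ in $L^2$.

Fact (F2) follows from tightness and uniform continuity on compact sets. It applies along any sequence of noise laws, and so yields convergence that is uniform over the adversary's choices.

### C. Proof of Theorem 1

**Upper bound.** Take a profile with at most $N$ stage values. Each value is at most $N$ times their average, so the profile is dominated by $N$ times a stationary profile. By (1) and linear optimality in the stationary case,
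$$
V_{\rm lin}(\mathcal W^{\rm reg}_N)\le NV_{\rm lin}(\mathcal W^{\rm reg}_1)=NV(\mathcal W^{\rm reg}_1)\le NV(\mathcal W^{\rm reg}_N).
$$
Next take any profile $\boldsymbol\Sigma$ of $\mathcal W^{\rm reg}_T$. Split the horizon into $N$ groups of at most $\lceil T/N\rceil$ stages, and average within each group. The result $\boldsymbol\Sigma'$ has at most $N$ stage values and satisfies $\boldsymbol\Sigma\preceq\lceil T/N\rceil\boldsymbol\Sigma'$. The profiles of $\mathcal W^{\rm reg}_T$ form a convex set, so Lemma 1 gives
$$
V_{\rm lin}(\mathcal W^{\rm reg}_N)\le V_{\rm lin}(\mathcal W^{\rm reg}_T)\le\lceil T/N\rceil\,V(\mathcal W^{\rm reg}_N).
$$

**Sensor layout.** The lower bounds are trivial for $N=1$, so let $N\ge2$. Let $\Omega$ be the set of maps $\omega:\{0,\dots,T-1\}\to\{1,\dots,N\}$, and let $L=|\Omega|$. There is one sensor, with output in $\mathbb R^D$, for each pair $i=(\omega,j)\in\Omega\times\{1,\dots,N\}$. The sensors *active* at time $t$ are $\mathcal I_t=\{(\omega,\omega(t)):\omega\in\Omega\}$, and the others carry no signal. Note that
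$$
|\mathcal I_t|=L,\qquad|\mathcal I_t\cap\mathcal I_s|\le L/N\quad(s\ne t). \tag{2}
$$

In *scenario* $\omega$, the noise at time $t$ is $\mathcal N(0,\frac bDI_D)$ on sensor $(\omega,\omega(t))$ and zero elsewhere. This uses at most $N$ laws. The average over $\omega$ of the covariances is diagonal:
$$
\bar\Sigma_t=\tfrac{b}{DL}I\ \text{ on }\mathcal I_t,\qquad 0\ \text{ elsewhere}. \tag{3}
$$
In both constructions below, $\theta=(\theta_0,\dots,\theta_{T-1})$, and stage $t$ measures and estimates only the block $\theta_t$.

**Lower bound in (a).** Kashin's theorem [12] provides an absolute constant $\kappa\in(0,1]$ and, for each $L$, a linear isometry $U:\mathbb R^{\lceil L/2\rceil}\to\mathbb R^L$ with
$$
\|Uz\|_1\ge\kappa\sqrt L\,\|z\|\quad\text{for all }z .
$$
Take $D=1$ and $b=L$, and let the active sensors read $Y_t=U\theta_t+(w_t)_{\mathcal I_t}$. Under (3) their noise is standard Gaussian. The least error per stage is then $\frac12\lceil L/2\rceil$, so we may take $\alpha=TL/4$.

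Let $\hat\theta_t$ minimize $\|Y_t-Uz\|_*$ over $z$, where $\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_2$. This norm is strictly convex, so the minimizer is unique and continuous in $Y_t$. By minimality and the triangle inequality,
$$
\kappa\sqrt L\,\|\hat\theta_t-\theta_t\|\le\|U(\hat\theta_t-\theta_t)\|_*\le2\|(w_t)_{\mathcal I_t}\|_*\le4\|(w_t)_{\mathcal I_t}\|_1 .
$$
Hence $\|\hat\theta_t-\theta_t\|^2\le16\kappa^{-2}(a_t^\top|w_t|)^2$, where $a_t=\mathbf 1_{\mathcal I_t}/\sqrt L$ and $|w_t|$ is taken entrywise.

Let $J$ be the set of stages of one regime, and let $w$ have its law. By (2), the Gram matrix of $(a_t)_{t\in J}$ has nonnegative entries and row sums at most $1+|J|/N$. Therefore
$$
\sum_{t\in J}\mathbb E(a_t^\top|w_t|)^2=\mathbb E\sum_{t\in J}(a_t^\top|w|)^2\le(1+|J|/N)\,L .
$$
Summing over at most $N$ regimes gives $\beta=16\kappa^{-2}L(N+T/N)$. Lemma 2 yields
$$
\rho^{\rm reg}(N,T)\ge\frac{\kappa^2T}{64(N+T/N)}\ge\frac{\kappa^2}{128}\min\{N,T/N\}.
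$$
The only property of $\Omega$ used here is (2). A universal hash family with $L\le4T^2$ also has it [19], so dimensions polynomial in $T$ suffice for (a).

**Reduction of (b) and (c) to an allocation problem.** Fix $\varepsilon>0$ and take $b=\varepsilon LD$. Each active sensor reads its own $D$-dimensional block of $\theta_t\in\mathbb R^{LD}$. By (3), we may take $\alpha=TLDf(\varepsilon)$.

Apply $\chi$ to each active sensor, and put $n_i(J)=|\{t\in J:i\in\mathcal I_t\}|$. By Lemma 3, the loss is at most $D\Phi+4TL$, where
$$
\Phi=\max\ \sum_J\sum_i n_i(J)f(s_i^J).
$$
The maximum runs over partitions of the horizon into at most $N$ sets $J$, and over vectors $s^J\ge0$ with $\sum_is^J_i\le\varepsilon L$. Here $Ds_i^J$ is the noise power on sensor $i$ in regime $J$. Applying Lemma 2 and letting $D\to\infty$ gives
$$
\rho^{\rm reg}(N,T)\ge\frac{TLf(\varepsilon)}{\Phi}. \tag{4}
$$

**Proof of (c).** By strict concavity and monotonicity of $f$, a stage $t\in J$ contributes at most $Lf(\varepsilon)$ to $\Phi$, with equality only if $s^J=\varepsilon\mathbf 1_{\mathcal I_t}$. If $N<T$, some $J$ contains two stages. Their active sets differ by (2), so equality fails for one of them. The maximum is attained, hence $\Phi<TLf(\varepsilon)$ and $\rho^{\rm reg}>1$. The cases $N\in\{1,T\}$ follow from the upper bound.

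**First bound in (b).** Let $\varepsilon=N\sqrt{\ln T/T}$. We may assume $\varepsilon<1/3$. Then $\ln T\ge2$, and so $1+\ln(N/\varepsilon)\le\ln T$. Fix $J$ and set
$$
\gamma=(1+\varepsilon)|J|/N+\varepsilon^{-1}\ln(N/\varepsilon).
$$
For a uniformly random sensor $i$, the count $n_i(J)$ is binomial with parameters $|J|$ and $1/N$. Using $x_+\le e^{\varepsilon x}/\varepsilon$ and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, we get
$$
\sum_i(n_i(J)-\gamma)_+\le\frac{NL}{\varepsilon}\exp\Big(\frac{|J|}N(e^\varepsilon-1)-\varepsilon\gamma\Big)\le L .
$$
Since $f(s)\le\min\{s,1\}$, we have $n_if(s_i)\le\gamma s_i+(n_i-\gamma)_+$. Regime $J$ thus contributes at most $\gamma\varepsilon L+L$, and
$$
\Phi\le\varepsilon L\Big((1+\varepsilon)\frac TN+\frac{N\ln T}{\varepsilon}\Big)=\varepsilon L\,\frac TN\,(1+2\varepsilon).
$$
By (4), $\rho^{\rm reg}\ge N/((1+\varepsilon)(1+2\varepsilon))\ge N(1-3\varepsilon)$.

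**Second bound in (b).** Let $\varepsilon=T^{2/3}/N$. By (2),
$$
\sum_i(n_i(J)-1)_+^2\le\sum_in_i(J)(n_i(J)-1)\le|J|^2L/N .
$$
Also $n_if(s_i)\le s_i+(n_i-1)_+f(s_i)$ and $\sum_if(s_i)^2\le\varepsilon L$. By Cauchy–Schwarz, regime $J$ contributes at most $\varepsilon L+|J|L\sqrt{\varepsilon/N}$. Hence
$$
\Phi\le\varepsilon LN+TL\sqrt{\varepsilon/N}=\varepsilon LN(1+\varepsilon),
$$
and (4) gives $\rho^{\rm reg}\ge(T/N)(1+\varepsilon)^{-2}$. ∎

## III. Finitely Many Change Points

The large losses above rely on regimes that interleave. When the number of changes is limited instead, the loss stays below two.

> **Theorem 2 (Change points).** Let Assumption 1 hold and let $k\ge1$.
>
> (a) For every $T$, $\ \rho^{\rm chg}(k,T)\le2-\dfrac1{k+1}$.
>
> (b) There is $T_0(k)$ such that $\ \rho^{\rm chg}(k,T)\ge2-\dfrac{25}{24(k+1)}$ for all $T\ge T_0(k)$, even over time-invariant instances with nilpotent $A$.
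>
> In particular, $\sup_{k,T}\rho^{\rm chg}(k,T)=2$.

For one change and a long horizon, the price lies between $71/48\approx1.479$ and $1.5$.

### A. Proof of Theorem 2(a)

By Lemma 1 and (1), it suffices to dominate each $\bar{\boldsymbol\Sigma}\in\operatorname{conv}\mathcal G$ by $2-\frac1{k+1}$ times an element of $\mathcal G$. Write $\bar{\boldsymbol\Sigma}=\mathbb E\boldsymbol\Sigma$ for a finitely supported random profile $\boldsymbol\Sigma\in\mathcal G$. Let $p_t=\Pr(\Sigma_t\ne\Sigma_{t-1})$, so that $\sum_tp_t\le k$.

**Choice of the change points.** Define the mass of an interval $\{s,\dots,t\}$ as $p_{s+1}+\dots+p_t$. Scan the horizon from left to right. Start a new interval whenever adding the next stage would raise the current mass above $\frac k{k+1}$. Each cut accounts for more than $\frac k{k+1}$ of $\sum_tp_t$, and different cuts account for disjoint terms. Hence there are at most $k$ cuts.

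**Choice of the covariances.** Fix one of the resulting intervals $J$. Let $\nu_J$ be the number of constant stretches of $\boldsymbol\Sigma$ within $J$, and let $M_J$ be the sum of their values, one per stretch. Then $\mathbb E\nu_J\le1+\frac k{k+1}$.

The pair $\Sigma'_J=\mathbb EM_J/\mathbb E\nu_J$ is a convex combination of elements of $\mathcal G_v\times\mathcal G_w$, so it lies in that set. For $t\in J$ we have $\Sigma_t\preceq M_J$, and thus
$$
\bar\Sigma_t\preceq\mathbb EM_J\preceq\Big(2-\frac1{k+1}\Big)\Sigma'_J .
$$
The profile with initial block $\bar\Sigma_x$ and value $\Sigma'_J$ on each $J$ is the required element of $\mathcal G$. ∎

### B. Proof of Theorem 2(b)

**Construction.** Let $q=k+1$, and let $L$ and $M$ be large integers. The unknown $\theta$ is scalar and is estimated only at the end, so $\Gamma_{T-1}=1$ and $\Gamma_t=0$ otherwise. The budget is $b=L$. There are scalar sensors $(\tau,j)$ for $1\le\tau\le L$ and $1\le j\le q$.

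The horizon consists of $L$ *cells*, each made of *slots* of $2M$ stages. A slot $a$ reads one sensor $i(a)$ with a weight $g_a$. During the slot,
$$
H_t=\pm\sqrt{g_a/(2M)}\;\mathbf e_{i(a)},
$$
where $\mathbf e_i$ is a coordinate vector and the signs alternate, starting with $+$. Cell $\sigma\in\{1,\dots,L\}$ contains, in this order:

1. for each $\tau\ne\sigma$, a slot of weight $q/L$, which reads $(\tau,1)$ if $\sigma<\tau$ and $(\tau,q)$ if $\sigma>\tau$;
2. $q$ slots reading $(\sigma,1),\dots,(\sigma,q)$. The first and last have weight $\frac9{16}$, and the other $q-2$ have weight $1$.

**Linear policies.** For each $\tau$, the horizon splits into $q$ intervals, of which the $j$th contains all readings of $(\tau,j)$. In scenario $\tau$, the noise in the $j$th interval is $\mathcal N(0,L)$ on sensor $(\tau,j)$ and zero elsewhere. This uses $k$ changes.

The average over $\tau$ of the covariances is diagonal, and the sensor being read always has variance $1$. Each cell has total weight at most $2q-\frac78$. The Gaussian posterior variance is $(1+\sum_ag_a)^{-1}$, so we may take
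$$
\alpha=\big(1+L(2q-\tfrac78)\big)^{-1}. \tag{5}
$$

**A nonlinear estimator.** Split slot $a$ into $M$ consecutive pairs of stages. The difference of the two readings in pair $\mu$, divided by $\sqrt2$, is
$$
z_{a\mu}=\sqrt{g_a/M}\,\theta+\xi_{a\mu}.
$$
The $\xi_{a\mu}$ are independent and centered, with variance at most $L$. Put $Z_a=M^{-1/2}\sum_\mu z_{a\mu}$ and $S_a=M^{-1}\sum_\mu z_{a\mu}^2$. With $\eta=1/L$, define
$$
\psi(Z,S)=\frac1{\Delta(S)}\sum_a\frac{\sqrt{g_a}\,Z_a}{S_a+\eta},\qquad
\Delta(S)=1+\sum_a\frac{g_a}{S_a+\eta}.
$$
Our estimator is the continuous function $[\psi(Z,S)]_\Lambda$.

Fix any admissible noise, not necessarily Gaussian. Let $\xi'_{a\mu}=\xi_{a\mu}$ if both stages of the pair have the same law, and let $\xi'_{a\mu}=0$ otherwise. At most $k$ terms are altered, and all $\xi'_{a\mu}$ are independent and *symmetric*. Set
$$
Z'_a=\sqrt{g_a}\,\theta+M^{-1/2}\sum_\mu\xi'_{a\mu},\qquad S'_a=M^{-1}\sum_\mu(\xi'_{a\mu})^2 .
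$$
Given the magnitudes $|\xi'|$, the variables $Z_a'-\sqrt{g_a}\,\theta$ are centered, have variances $S'_a$, and are independent of each other and of $\theta$. Hence
$$
\mathbb E\big[(\psi(Z',S')-\theta)^2\,\big|\,|\xi'|\big]
=\frac{1+\sum_ag_aS'_a/(S'_a+\eta)^2}{\Delta(S')^2}\le\frac1{\Delta(S')} .
$$
The function $1/\Delta$ is concave, because it is a minimum of affine functions:
$$
\frac1{\Delta(S)}=\min_\lambda\Big\{\Big(1-\sum_a\lambda_a\sqrt{g_a}\Big)^2+\sum_a\lambda_a^2(S_a+\eta)\Big\}.
$$
Jensen's inequality therefore gives
$$
\mathbb E(\psi(Z',S')-\theta)^2\le1/\Delta(\mathbb ES'). \tag{6}
$$

The primed statistics are close to the actual ones:
$$
\mathbb E(Z_a-Z'_a)^2\le\frac{kL}M,\qquad
\mathbb E\big(\sqrt{S_a}-\sqrt{S'_a}\big)^2\le\frac1M\sum_\mu\mathbb E(z_{a\mu}-\xi'_{a\mu})^2\le\frac{g_a+kL}M .
$$
For fixed $L$, the vector $(Z',\sqrt{S'})$ is bounded in $L^2$, and the map $\psi$ does not depend on $M$. By (F1) and (F2), taking first $\Lambda$ and then $M$ large makes the loss of our estimator at most the right side of (6) plus any prescribed tolerance, uniformly over admissible noises.

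**Information left by the adversary.** Discard the cells within which the law changes; there are at most $k$. The rest form $q$ runs of consecutive cells, possibly empty, with a constant law on each run.

Consider a run of $\nu$ cells, and put $\ell=q\nu/L\in[0,q]$. Let $s_i$ be the noise variance of sensor $i$ in this run, and let $G_i$ be the total weight of the run's slots that read it. These slots have $\mathbb ES'_a=s_{i(a)}$, and $\sum_i(s_i+\eta)\le L+q$. By Cauchy–Schwarz, the contribution of the run to $\Delta(\mathbb ES')$ is
$$
\sum_i\frac{G_i}{s_i+\eta}\ge\frac{\big(\sum_i\sqrt{G_i}\big)^2}{L+q}. \tag{7}
$$

Each $\tau$ outside the run supplies one sensor of total weight $\ell$. A cell $\tau$ preceded by $j$ cells of the run supplies $q-2$ sensors of weight $1$, one of weight $\frac9{16}+\frac{jq}L$, and one of weight $\frac9{16}+\frac{(\nu-1-j)q}L$. Thus
$$
\sum_i\sqrt{G_i}=(L-\nu)\sqrt\ell+(q-2)\nu+2\sum_{j=0}^{\nu-1}\sqrt{\tfrac9{16}+\tfrac{jq}L}\ \ge\ Lh(\ell)-2\sqrt q, \tag{8}
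$$
where we compared the monotone sum with its integral and set
$$
h(\ell)=\sqrt\ell+\frac1q\Big(2\int_0^\ell\sqrt{u+\tfrac9{16}}\,du-\ell^{3/2}+(q-2)\ell\Big).
$$

The function $h^2$ is increasing and convex. Indeed,
$$
\sqrt\ell\,h'(\ell)=\frac12+\frac1q\Big(2\sqrt{\ell(\ell+\tfrac9{16})}-\frac32\ell+(q-2)\sqrt\ell\Big)
$$
is positive and increasing, since $\sqrt{\ell(\ell+9/16)}$ has derivative at least $1$. So $z\mapsto h(z^2)$ is convex and vanishes at $0$, which makes $h(\ell)/\sqrt\ell$ increasing. The product $hh'$ of these two positive increasing functions is increasing.

The values $\ell$ of the $q$ runs sum to at least $q(1-k/L)$. By convexity, $\sum h(\ell)^2\ge q\,h(1-k/L)^2$. With (7) and (8), this gives
$$
\Delta(\mathbb ES')\ge L\big(q\,h(1)^2-o(1)\big)\qquad(L\to\infty), \tag{9}
$$
uniformly in $M$ and in the noise.

**The ratio.** Since $\int_0^1\sqrt{u+9/16}\,du=\frac{49}{48}$, we have $h(1)=2-\frac{23}{24q}$. By (5), (6) and (9), the ratio $\alpha/\beta$ can be brought arbitrarily close to
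$$
\frac{\big(2-\frac{23}{24q}\big)^2}{2-\frac7{8q}}>2\Big(2-\frac{23}{24q}\Big)-\Big(2-\frac7{8q}\Big)=2-\frac{25}{24q}.
$$
Here we used $x^2/y>2x-y$ for $y>0$ and $x\ne y$. Lemma 2 now gives the claim for one horizon $T_0(k)$. Appending stages with $H_t=0$ and $\Gamma_t=0$ preserves $\alpha$ and $\beta$, which covers all longer horizons. ∎

## IV. Conclusion

Linear optimality in the Wasserstein LQG problem holds for constant noise laws and for freely varying ones, but a limit on switching can break it. With $N$ regimes, the worst loss has order $\min\{N,T/N\}$. With change points, its supremum is exactly two. We have not determined the leading constant for $N$ between roughly $\sqrt{T/\ln T}$ and $T^{2/3}$, the exact value for a fixed $k$, or the dependence on a fixed plant dimension.

## Appendix

### A. Proof of Lemma 2

**The plant.** Use the state $x=(\zeta^0,\dots,\zeta^{T-1},e)$ with $\zeta^s\in\mathbb R^d$. Before noise is added, the dynamics and output are
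$$
\zeta^0_{t+1}=0,\qquad\zeta^{s+1}_{t+1}=\zeta^s_t,\qquad
e_{t+1}=\sum_s\Gamma_s\zeta^s_t-u_t,\qquad y_t=\sum_sH_s\zeta^s_t .
$$
The plant is time-invariant, $A$ is nilpotent, and $u$ does not affect $y$. For $\delta>0$, take the cost $\sum_{t=0}^T\|e_t\|^2+\delta\sum_{t<T}\|u_t\|^2$ and
$$
\widehat\Sigma_x=\operatorname{diag}(I_d,\delta^2I),\quad\widehat\Sigma_v=\delta^2I,\quad\widehat\Sigma_w=\delta^2I,\quad
r_x=r_v=\delta,\quad r_w=\sqrt b+\delta\sqrt p .
$$
Apply the triangle inequality through the point mass at $0$. It shows that the ball for $w$ contains every centered law with $\|w\|_{L^2}\le\sqrt b$, and that all its members satisfy $\|w\|_{L^2}\le\sqrt b+2\delta\sqrt p$.

**Linear policies.** The profile with blocks $\widehat\Sigma_x$ and $(\widehat\Sigma_v,\bar\Sigma_t)$ lies in $\operatorname{conv}\mathcal G$. Under its Gaussian law, set $\theta=\zeta_0^0$. Then
$$
y_t=H_t\theta+w_t+o_t,\qquad e_{t+1}=\Gamma_t\theta-u_t+o'_t,
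$$
where $(o,o')$ does not depend on the inputs and is independent of $(\theta,w)$. Given $(o,o')$, the quantities $u_t-o'_t$ form an estimator for the original problem. By (i), every policy costs at least $\alpha$ under this law. Lemma 1 gives $V_{\rm lin}\ge\alpha$.

**Nonlinear policies.** Fix $\beta'>\beta$. By (ii) and (F1), there is a bounded continuous estimator $\varphi$ with loss at most $\beta'$. Use it as the policy.

Given $\mathbb P\in\mathcal W$, couple $x_0$ optimally with a reference vector, independently of the noises. Let $\theta\sim\mathcal N(0,I_d)$ be the first block of that vector. The noise
$$
w'_t=\frac{\sqrt b}{\sqrt b+2\delta\sqrt p}\,w_t
$$
is admissible. The variables
$$
e_0,\qquad y_t-(H_t\theta+w'_t),\qquad e_{t+1}-(\Gamma_t\theta-u_t)
$$
are $O(\delta)$ in $L^2$, uniformly in $\mathbb P$, and the input cost is $O(\delta)$. By (F2), $\limsup_{\delta\to0}V\le\beta'$. Finally, $V>0$ because $e_0$ has positive variance under the reference. Letting $\delta\to0$ and then $\beta'\to\beta$ proves the lemma. ∎

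### B. Proof of Lemma 3

Condition on $w$, and let $y=\theta+w$ and $a=D-2$. The map $\chi$ is Lipschitz, so Gaussian integration by parts gives
$$
\mathbb E\|\chi(y)-\theta\|^2=\mathbb E\big[D-2\operatorname{div}\chi(y)+\|\chi(y)\|^2\big].
$$
With $x=\|y\|^2$, the integrand equals $D-a^2/x$ for $x>a$ and $x-D$ for $x<a$. It is bounded above by the concave function equal to $D-a^2/x$ for $x\ge a$ and to its tangent $x-D+4$ for $x<a$. Since $\mathbb Ex=D+\|w\|^2>a$, Jensen's inequality bounds the conditional risk by
$$
D-\frac{(D-2)^2}{D+\|w\|^2}\le Df(\|w\|^2/D)+4 .
$$
Averaging over $w$ and using concavity of $f$ completes the proof. ∎
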